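# The Price of an Unknown Basis in Sparse Regression With Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganti and Willett (2015) proposed to predict from incomplete features with a regressor that is sparse in a learned basis. This paper determines how much such sparsity can save in a Gaussian version of their model. The $D$ features depend on $d$ independent codes with variances in $[1,2]$, the label depends on $s$ of the codes, and the noise has unit variance. Each feature is observed independently with probability $p\ge 1/D$. There are $N$ training points, of which $n$ are labeled. We prove that the minimax excess risk is at least a constant times $\min\{p,(s\log(ed/s)+\nu)/n\}$, where $\nu$ is the largest number of code variances covered by $s$ intervals of length $\sqrt{n/(spN)}$. When $D=O(d)$, this bound is attained up to a constant for every spectrum and every $s$. The matching estimator is given the variances and need not run in polynomial time. In this regime, sparsity does not change the rate unless $N>sn/p$.

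## 1 Introduction

Incomplete datasets often have low-dimensional structure. Many sensors may listen to fewer sources, and many survey questions may reflect fewer traits. If the label depends on only a few latent sources, one may hope for the usual benefit of sparsity, namely a number of labels that grows logarithmically with the dimension.

Ganti and Willett (2015) built their SLRM algorithm on this kind of structure. It learns an orthonormal basis and a sparse regressor together, and it can also use unlabeled points. They point out that sparsity depends on the choice of basis, and they argue that procedures which estimate the basis without labels use labels inefficiently. Their generalization bound, however, is polynomial in the ambient dimension.

This paper asks how far any algorithm could improve on that dependence. *In a Gaussian version of their model, sparsity helps only to the extent that unlabeled data can tell the latent sources apart, and we quantify this extent.*

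### 1.1 Contributions

All results concern the model of Section 2, which has code variances in $[1,2]$, unit noise and independently missing features.

1. We prove a minimax lower bound for every spectrum of code variances, sparsity level, pair of sample sizes and observation probability $p\ge1/D$ (Section 5). The spectrum enters through a single covering number.
2. We give an estimator that matches the bound up to a factor $O(D/d)$, with no logarithmic loss (Section 4). It is given $s$ and the code variances. Its estimates of the latent structure are computed without labels.
3. We work out the consequences when $D=O(d)$, a regime that Ganti and Willett emphasize (Section 6). Without unlabeled points, a $1$-sparse regressor is as hard to learn as a dense one. Evenly spaced variances are the most favorable case, and their rate is
$$\min\Big\{p,\ \frac dn,\ \frac{s\log(ed/s)}{n}+d\sqrt{\frac{s}{pnN}}\Big\}.$$

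## 2 Problem Formulation: Sparse Regression In An Unknown Basis

Fix integers $1\le s\le d\le D$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_j\in[1,2]$. A data point is generated by
$$x=U\alpha+\epsilon_x,\qquad y=w^\top\alpha+\epsilon_y, \tag{1}$$
where $\alpha\sim N(0,\Lambda)$, $\epsilon_x\sim N(0,I_D)$ and $\epsilon_y\sim N(0,1)$ are independent. The unknown parameters are $U\in\mathbb R^{D\times d}$ and $w\in\mathbb R^d$, subject to
$$U^\top U=I_d,\qquad \|w\|_0\le s,\qquad \|w\|\le1 .$$

Each coordinate belongs to the observed set $\Omega$ with probability $p\in[1/D,1]$, independently of everything else. The learner sees $N$ independent copies of $(x_\Omega,\Omega)$, together with the labels of the first $n$, where $1\le n\le N$. It must predict the label of a new point from $(x_\Omega,\Omega)$. It may use $\Lambda$, $s$ and $p$.

Write $K=U\Lambda U^\top$, $\Sigma=I+K$ and $b=\mathbb E[xy]=U\Lambda w$. Then $I\preceq\Sigma\preceq3I$, $\|b\|\le2$ and $\operatorname{Var}(y)\le3$. The Bayes predictor is
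$$f^*(x_\Omega,\Omega)=\beta(\Omega)^\top x_\Omega,\qquad \beta(\Omega)=\Sigma_\Omega^{-1}b_\Omega .$$
We study the minimax excess risk
$$\mathcal R=\inf_{\hat f}\ \sup_{U,w}\ \mathbb E\big(\hat f(x_\Omega,\Omega)-f^*(x_\Omega,\Omega)\big)^2 ,$$
where the expectation includes the training data. The zero predictor has excess risk at most $\mathbb E\|b_\Omega\|^2\le4p$.

Let $\nu_s(t)$ be the largest number of the $\lambda_j$, counted with multiplicity, that lie in a union of $s$ closed intervals of length $t$. Covering $[1,2]$ by $\lceil1/t\rceil$ intervals and keeping the $s$ fullest gives
$$\tfrac d2\min\{1,st\}\le\nu_s(t)\le d. \tag{2}$$
The relevant length will be the *resolution*
$$h=\sqrt{\frac{n}{spN}} .$$

**Notation.** For a square matrix, the subscript $\Omega$ denotes the principal submatrix. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between occurrences. The eigenvalues of $K$ are $\mu_1,\dots,\mu_D$, that is, $\lambda_1,\dots,\lambda_d$ followed by zeros.

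## 3 Related Work

Model (1) is that of Ganti and Willett (2015) with Gaussian codes. Their synthetic experiments use $\Lambda=I$ and independently missing features. Their theorem bounds test loss in terms of training loss for bounded data, so it is not formally comparable with ours. Hazan et al. (2015) give agnostic upper bounds for related predictors on low-rank incomplete data.

For regression that is sparse in *known* coordinates, the rate $s\log(ed/s)/n$ is classical (Raskutti et al., 2011). Missing covariates were treated by Loh and Wainwright (2012) and Wang et al. (2019). Risebrow and Berrett (2026) obtain matching semi-supervised upper and lower bounds. Their sparse rates are logarithmic in the dimension even without unlabeled data. In our problem the coordinates must be learned as well, which produces the term $\nu_s(h)$. The special case $\Lambda=I$ reflects the familiar fact that rotation invariance removes the benefit of sparsity (Ng, 2004).

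The assumption that $b$ lies in the span of a few eigenvectors of $\Sigma$ is the relevant-components model behind partial least squares and predictor envelopes (Helland, 1990; Cook et al., 2013). Bing et al. (2021) bound the risk of principal component regression in latent factor models. Silin and Fan (2022) threshold the coefficients in the sample eigenbasis. They prove upper bounds for fixed and random designs, and minimax optimality for fixed designs, where the eigenbasis is observed. Wahl (2022) proves eigengap-dependent lower bounds for estimating eigenspaces. The overlaps between sample and population eigenvectors have also been studied asymptotically (Ledoit and Péché, 2011). To our knowledge, the minimax tradeoff between labeled and unlabeled points for sparsity in an unknown eigenbasis has not been determined before, even for $p=1$.

Our upper bound borrows several tools. The reweighted covariance estimate is standard (Lounici, 2014). Unbiased estimates of polynomials of a matrix are used for spectrum estimation by Kong and Valiant (2017) and Bakshi et al. (2026), and we analyze them through the decomposition of Hoeffding (1948). The trigonometric polynomial in Lemma 7 is the reproducing filter of Ostrovskii (2024, Proposition 2.1), to which we add complex nodes above crowded parts of the spectrum. The last two steps use a median-of-means comparison, as in Lugosi and Mendelson (2019), and projected stochastic gradient descent (Nemirovski et al., 2009).

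## 4 A Filtering Approach And A Learning Algorithm

A natural approach is to estimate the eigenvectors of $\Sigma$ and then run sparse regression. The usual perturbation bounds separate eigenvalues only at the scale of the operator-norm error, about $\sqrt{D/(p^2N)}$. The resolution $h$ is finer than this whenever $pn<sD$. We therefore avoid eigenvectors and estimate polynomials of $K$ directly.

### 4.1 Learning Via Unbiased Filters

Set
$$T=\lceil1/h\rceil,\qquad V=\max\{\nu_s(1/T),\,sD/T\},\qquad \eta=\frac{VT^2}{sp^2N},$$
$$W=s\log(ed/s)+\nu_s(h)+D\min\{1,sh\}.$$
If $W\ge c_1pn$, for a small universal constant $c_1$, output the zero predictor.

Otherwise form four disjoint batches. Batches I and II each contain $\lfloor n/4\rfloor$ labeled points. Batches III and IV each contain $N_0=\lfloor N/4\rfloor$ points, whose labels are never used.

**Reweighting.** For a point with observed set $\Omega$, let $\omega_j=\mathbf 1\{j\in\Omega\}$ and define
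$$\xi_j=\frac{y\,\omega_jx_j}{p},\qquad M_{jj}=\frac{\omega_jx_j^2}{p},\qquad M_{jk}=\frac{\omega_j\omega_kx_jx_k}{p^2}\quad(j\ne k).$$
Then $\mathbb E\xi=b$ and $\mathbb EM=\Sigma$. Let $\tilde b$ be the average of $\xi$ over batch I. If $T<2s$, set $\hat b=\tilde b$ and go to the prediction step.

**Estimating the filters.** For each $S\subseteq\{1,\dots,d\}$ of size $s$, Lemma 7 supplies a polynomial $F_S(z)=\sum_ka_kz^k$. It is close to $1$ at $\lambda_j$ for $j\in S$, and $\sum_jF_S(\mu_j)^2\le CV$. Using batch III, estimate $F_S(K)$ without bias by
$$\hat F_S=\sum_ka_k\frac{(N_0-k)!}{N_0!}\sum_{t_1,\dots,t_k\text{ distinct}}(M_{t_1}-I)\cdots(M_{t_k}-I). \tag{3}$$

**Validation.** The candidates for $b$ are $\hat b_S=\hat F_S\tilde b$. Let $\mathcal U$ be the set of normalized nonzero differences between candidates. Split batch II into $k$ equal blocks, discarding any remainder, where $k$ is the least odd integer with $k\ge\max\{3,2\log_2\binom ds\}$. For $u\in\mathcal U$, let $\hat m(u)$ be the median of the block averages of $u^\top\xi$. Let $\hat b$ be a candidate minimizing
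$$\max_{u\in\mathcal U}|u^\top\hat b_S-\hat m(u)|.$$

**Prediction.** Given a test set $\Omega$, start from $\beta_1=0$ and pass once through batch IV:
$$\beta_{t+1}=\Pi\Big(\beta_t-\frac{(M_t)_\Omega\beta_t-\hat b_\Omega}{t+1}\Big). \tag{4}$$
Here $\Pi$ projects onto the centered ball of radius $\|\hat b_\Omega\|$. Predict $\beta_{N_0+1}^\top x_\Omega$.

### 4.2 Computational Complexity

The procedure enumerates supports and evaluates U-statistics of growing degree. Its purpose is to show that the lower bound is sharp, and we claim no polynomial running time.

## 5 Minimax Error Bounds

**Definition 1.** Let
$$\Phi=\min\Big\{p,\ \frac{s\log(ed/s)+\nu_s(h)}{n}\Big\}.$$

Our main result is the following.

**Theorem 1.** *In the model of Section 2, for all $1\le s\le d\le D$, $1\le n\le N$, $1/D\le p\le1$ and $\lambda_1,\dots,\lambda_d\in[1,2]$,*
$$c\,\Phi\ \le\ \mathcal R\ \le\ C\,\frac Dd\,\Phi .$$
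*More precisely, the estimator of Section 4 has excess risk at most $C\min\{p,W/n\}$.*

The complete proof is in the appendices.

**Proof sketch.** For the lower bound, take $s$ groups of codes, each with variances in an interval of length $h$. Rotate one relevant direction inside each group. A rotation that moves $b$ by $a$ costs about $pna^2$ in divergence from the labels. It costs about $p^2Nsh^2a^2$ from the features. At the resolution $h$ these costs agree, so the unlabeled points do not remove any of the roughly $\nu_s(h)$ parameters in the groups.

For the upper bound, a polynomial of degree about $1/h$ isolates windows of length $h$. The variance of (3) is controlled by sums of squared divided differences of that polynomial. We bound these sums by a contour integral. The contour detours around crowded parts of the spectrum, and the filter is built to stay bounded on the detours.

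The theorem limits how far the guarantees for SLRM can be improved. In this model no algorithm that uses labeled data alone has an excess-risk bound logarithmic in $d$, even when $\|w\|_0=1$ and $\|w\|_1\le1$.

It also bears on the comparison between joint and multi-step learning. The matrices $\hat F_S$ are computed without labels. Labels serve only to form $\tilde b$ and to choose a candidate. Hence, when $D=O(d)$ and $\Lambda$ is known, fitting the basis jointly with the labels can improve the worst-case risk by at most a constant factor. This does not say that principal component regression itself is optimal.

## 6 Results For Specific Spectra

Throughout this section $D=O(d)$, so that $\mathcal R\asymp\Phi$. The lower bounds hold for all $D\ge d$.

**Few unlabeled points.** If $N\le sn/p$, then $sh\ge1$. By (2) and the inequality $s\log(ed/s)\le d$, every spectrum has
$$\mathcal R\asymp\min\{p,d/n\}.$$
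This is the rate for a dense regressor. It applies in particular when $N=n$.

**Equal variances.** If $\Lambda=I$, then $\nu_s(h)=d$. The rate is $\min\{p,d/n\}$ for every $s$ and every $N$.

**Evenly spaced variances.** If $\lambda_j=1+j/d$, then $\nu_s(h)\le\min\{d,s+sdh\}$. Together with (2), this gives
$$\mathcal R\asymp\min\Big\{p,\ \frac dn,\ \frac{s\log(ed/s)}n+d\sqrt{\frac s{pnN}}\Big\}. \tag{5}$$
By (2), no spectrum has a smaller rate.

Subject to $n\le N$, the number of labels needed to bring (5) down to a fixed small fraction of $p$ satisfies
$$pn\asymp\min\Big\{d,\ s\log(ed/s)+\frac{sd^2}{p^2N}\Big\}.$$
Thus, for $s\log(ed/s)\ll d$, the label complexity of ordinary sparse regression is reached only when $N\gtrsim d^2/(p^2\log(ed/s))$. In the intermediate range, doubling $N$ halves the number of labels required.

## 7 Conclusions and Future Work

We determined the value of sparsity in an unknown basis for a Gaussian regression model with independently missing features, bounded signal-to-noise ratio and $D=O(d)$. The cost of the unknown basis is the number of codes whose variances cannot be separated from the relevant ones at resolution $\sqrt{n/(spN)}$.

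We have not closed the factor $D/d$ when $D\gg d$. It would also be useful to attain the rate in polynomial time and without knowing $\Lambda$. Finally, non-Gaussian codes can identify the basis through higher moments, and they may obey a different tradeoff.

## Appendix A. Towards Proof of the Lower Bound

We use three standard facts. See Tsybakov (2009, Chapter 2) for the testing inequalities.

**Lemma 1.**

(a) *For integers $k\ge1$ and $Q\ge2$, there are at least $Q^{k/4}$ words in $\{1,\dots,Q\}^k$ with pairwise Hamming distance at least $k/8$.*

(b) *Suppose $m\ge2$ distributions have average Kullback–Leibler divergence at most $(\log m)/100$, over all ordered pairs. Then every test between them has average error probability at least $1/4$.*

(c) *If $\Gamma,\Gamma'\succeq\gamma I$, then $\mathrm{KL}(N(0,\Gamma),N(0,\Gamma'))\le\|\Gamma-\Gamma'\|_F^2/(2\gamma^2)$.*

*Proof.* For (a), a Hamming ball of radius $k/8$ has at most $2^{0.55k}Q^{k/8}\le Q^{3k/4}$ elements, so greedy selection suffices. Part (b) is Fano's inequality for $m\ge3$ and Pinsker's inequality for $m=2$. For (c), the symmetrized divergence equals $\frac12\|\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma^{-1/2}\|_F^2$. ∎

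The law of the test point depends on the parameter, and the predictor may be nonlinear. The next lemma handles both issues.

**Lemma 2.** *Let $(U_\tau,w_\tau)$, $\tau\in\mathcal T$, be at least two admissible parameters with the same value of $\operatorname{Var}(y)$. For a pair $\tau,\tau'$, write $\Delta b=b_\tau-b_{\tau'}$ and $\Delta\Sigma=\Sigma_\tau-\Sigma_{\tau'}$. Suppose that:*

(i) *$\|\Delta b\|-2\|\Delta\Sigma\|\ge\delta>0$ for all distinct pairs;*

(ii) *the average over ordered pairs of*
$$np\|\Delta b\|^2+\Big(\frac{Np^2}{2}+2\Big)\|\Delta\Sigma\|_F^2+\frac{Np}{2}\|\operatorname{diag}\Delta\Sigma\|^2 \tag{6}$$
*is at most $(\log|\mathcal T|)/100$.*

*Then $\mathcal R\ge cp\delta^2$.*

*Proof.* Write the test point as $x=x'+g/\sqrt2$, where $x'\sim N(0,\Sigma-I/2)$ and $g\sim N(0,I)$ are independent. Given a predictor $\hat f$, define
$$\hat\beta(\Omega)=\sqrt2\,\mathbb E_g\big[\hat f(x'_\Omega+g_\Omega/\sqrt2,\Omega)\,g_\Omega\big],$$
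with value zero if the integral diverges. This is a function of the training data and $x'$. The same operation applied to $f^*$ returns $\beta(\Omega)$. Bessel's inequality therefore gives
$$\mathbb E(\hat f-f^*)^2\ge\tfrac12\,\mathbb E\|\hat\beta-\beta\|_*^2,\qquad\text{where }\|\gamma\|_*^2=\mathbb E_\Omega\|\gamma(\Omega)\|^2.$$

For two parameters,
$$(\Sigma_\tau)_\Omega\big(\beta_\tau(\Omega)-\beta_{\tau'}(\Omega)\big)=(\Delta b)_\Omega-(\Delta\Sigma)_\Omega\,\beta_{\tau'}(\Omega).$$
We have $\|\Sigma_\tau\|\le3$ and $\|\beta_{\tau'}\|_*\le2\sqrt p$. Hence (i) gives $\|\beta_\tau-\beta_{\tau'}\|_*\ge\sqrt p\,\delta/3$.

The covariance of $(x,y)$ dominates $I$, and the covariance of $x'$ dominates $I/2$. Also
$$\mathbb E\|(\Delta\Sigma)_\Omega\|_F^2\le p^2\|\Delta\Sigma\|_F^2+p\|\operatorname{diag}\Delta\Sigma\|^2.$$
By Lemma 1(c), expression (6) bounds the divergence between the two joint laws of the training data and $x'$.

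Apply Lemma 1(b) to the test that chooses the $\beta_\tau$ nearest to $\hat\beta$. For some $\tau$, we have $\|\hat\beta-\beta_\tau\|_*\ge\sqrt p\,\delta/6$ with probability at least $1/4$. ∎

**Lemma 3.** $\mathcal R\ge c\min\{p,s\log(ed/s)/n\}$.

*Proof.* Fix $U$. Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ indices, and put $Q=2\lfloor d/s\rfloor\ge\max\{2,d/s\}$. A word in $\{1,\dots,Q\}^s$ specifies a position and a sign in each block. It thus defines a vector $\tau\in\{0,\pm1\}^d$ with $s$ nonzero entries.

Use the code of Lemma 1(a), and set
$$w_\tau=a\Lambda^{-1/2}\tau,\qquad a^2=c\min\Big\{\frac1s,\frac{\log Q}{np}\Big\}.$$
These parameters are admissible, with $\operatorname{Var}(y)=1+a^2s$ and $\Delta\Sigma=0$. Distinct pairs satisfy $a^2s/4\le\|\Delta b\|^2\le8a^2s$. Lemma 2 applies for small $c$, and $\log Q\ge c\log(ed/s)$. ∎

**Lemma 4.** *If $\nu_s(h)>64s$, then $\mathcal R\ge c\min\{p,(\nu_s(h)/64-s)/n\}$.*

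*Proof.* Put $h'=\min\{h,1\}/64$. Take $s$ intervals attaining $\nu_s(h)$, and assign each covered index to one of them. Cut the part of each interval lying in $[1,2]$ into 64 equal pieces, and keep the piece with the most assigned indices. Discard groups with fewer than two indices.

This leaves disjoint groups $G_1,\dots,G_k$, with $k\le s$. The variances within each group differ by at most $h'$. Choose a leader $j_g\in G_g$, and let $m_g=|G_g|-1$. Then
$$m:=\sum_gm_g\ge\nu_s(h)/64-s>0,\qquad k\le m.$$

*The hypotheses.* Define
$$w=\sum_g\gamma_ge_{j_g},\qquad \gamma_g=\sqrt{\frac1{2s}+\frac{m_g}{2m}},\qquad a^2=c\min\Big\{\frac1m,\frac1{np}\Big\}.$$
This $w$ is admissible. Define $\phi_g\in[0,\pi/2]$ by $\gamma_g\sin\phi_g=a\sqrt{m_g}$. Then
$$\sin^2\phi_g\le2a^2\min\{sm_g,m\}, \tag{7}$$
so the angles exist when $c\le1/2$.

Let $\mathcal T\subseteq\{\pm1\}^m$ be the code of Lemma 1(a), with coordinates indexed by the non-leaders. Put
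$$v_g=m_g^{-1/2}\sum_{j\in G_g\setminus\{j_g\}}\tau_je_j.$$
Let $R_\tau$ rotate $e_{j_g}$ towards $v_g$ by the angle $\phi_g$, for each $g$, and fix the orthogonal complement of these planes. Set $U_\tau=U_0R_\tau$, with $U_0$ to be chosen.

The variance of $y$ does not depend on $\tau$. For distinct words,
$$a^2m/2\le\|\Delta b\|^2\le16a^2m. \tag{8}$$

*The change in covariance.* On block $g$ we have $\|R_\tau-I\|_F^2=4(1-\cos\phi_g)\le4\sin^2\phi_g$. We also have $\|\Lambda-\lambda_{j_g}I\|\le h'$ on this block. Subtracting $\lambda_{j_g}I$ does not change the commutator of $R_\tau$ and $\Lambda$. Hence block $g$ of $R_\tau\Lambda R_\tau^\top-\Lambda$ has Frobenius norm at most $4h'\sin\phi_g$.

Combining this with (7) gives
$$\|\Delta\Sigma\|_F^2\le128h'^2a^2m\min\{s,m\},\qquad \|\Delta\Sigma\|\le8\sqrt2\,h'a\sqrt m. \tag{9}$$
Since $h'\le1/64$, condition (i) of Lemma 2 holds with $\delta^2=a^2m/8$.

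*The diagonal.* Draw $U_0$ uniformly among matrices with orthonormal columns. For a traceless symmetric matrix $B$ and a uniform unit vector $u\in\mathbb R^D$,
$$\mathbb E(u^\top Bu)^2=\frac{2\|B\|_F^2}{D(D+2)}.$$
The matrix $\Delta\Sigma$ is traceless, and its Frobenius norm does not depend on $U_0$. Therefore
$$\mathbb E_{U_0}\|\operatorname{diag}\Delta\Sigma\|^2=\frac{2\|\Delta\Sigma\|_F^2}{D+2}\le2p\|\Delta\Sigma\|_F^2 .$$
Fix a $U_0$ for which this inequality holds after averaging over pairs.

Now use (8), (9) and $Np^2sh^2=np$. The average of (6) is at most
$$(208np+m)\,a^2m\le209\,cm.$$
Since $\log|\mathcal T|\ge(m\log2)/4$, condition (ii) holds for small $c$. Lemma 2 gives $\mathcal R\ge cpa^2m$, as required. ∎

**Proof of the lower bound in Theorem 1.** If $\nu_s(h)\le128s$, Lemma 3 suffices. Otherwise $\nu_s(h)/64-s\ge\nu_s(h)/128$, and we take the larger of the bounds in Lemmas 3 and 4. ∎

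## Appendix B. Towards Proof of the Upper Bound

**Lemma 5.** *We have $\operatorname{Cov}(\xi)\preceq(27/p)I$. With $v=72/p^2$, every real matrix $Q$ satisfies $\operatorname{Var}\langle Q,M\rangle\le v\|Q\|_F^2$.*

*Proof.* Centered jointly Gaussian variables satisfy $\mathbb E[Y^2Z^2]\le3\,\mathbb EY^2\,\mathbb EZ^2$. Conditioning on $\Omega$ gives $\mathbb E(u^\top\xi)^2\le27p^{-2}\mathbb E\|u_\Omega\|^2=27\|u\|^2/p$.

For the second claim, we may take $Q$ symmetric. Write $\langle Q,M\rangle=x^\top Q^\omega x$, where $Q^\omega$ is the masked and reweighted matrix. Then $\mathbb E\|Q^\omega\|_F^2\le\|Q\|_F^2/p^2$. The conditional variance given $\omega$ is at most $18\|Q^\omega\|_F^2$.

Expand the conditional mean $\langle Q^\omega,\Sigma\rangle$ in the independent centered variables $\chi_j=\omega_j/p-1$, whose variances are at most $1/p$. The coefficient of $\chi_j$ is at most $2\|Qe_j\|\|\Sigma e_j\|\le6\|Qe_j\|$ in absolute value. The coefficient of $\chi_j\chi_k$, for $j<k$, is $2Q_{jk}\Sigma_{jk}$. The variance of the conditional mean is thus at most $(36/p+18/p^2)\|Q\|_F^2$. Adding the two contributions proves the claim. ∎

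For a polynomial $F$, let $F[x_0,\dots,x_r]$ denote its divided difference, with repeated nodes allowed. Define
$$Z_r(x)=\sum_{j_1,\dots,j_r=1}^DF[x,\mu_{j_1},\dots,\mu_{j_r}]^2 .$$

**Lemma 6.** *Let $F$ be real with degree $L\le N_0$, and define $\hat F$ by (3). Then $\mathbb E\hat F=F(K)$. If a fixed vector $u$ has coordinates $u_j$ in an orthonormal eigenbasis of $K$, then*
$$\mathbb E\|(\hat F-F(K))u\|^2\le\sum_{r=1}^L\Big(\frac{rv}{N_0}\Big)^r\sum_{j=1}^Du_j^2Z_r(\mu_j).$$

*Proof.* Substitute $M_t-I=K+E_t$ in (3), where the $E_t$ are independent and centered. Collecting the terms with $r$ random factors gives
$$\hat F-F(K)=\sum_{r=1}^L\binom{N_0}{r}^{-1}\sum_{|\mathcal I|=r}\ \frac1{r!}\sum_{(t_1,\dots,t_r)\text{ ordering }\mathcal I}\mathcal L_r(E_{t_1},\dots,E_{t_r}),$$
where
$$\mathcal L_r(E_1,\dots,E_r)=\sum_ka_k\sum_{k_0+\dots+k_r=k-r}K^{k_0}E_1K^{k_1}\cdots E_rK^{k_r}.$$
Terms with different sets $\mathcal I$ are orthogonal, because some centered independent factor occurs in only one of them. Apply Jensen's inequality to the average over orderings. The mean square in the lemma is then at most
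$$\sum_{r=1}^L\binom{N_0}{r}^{-1}\mathbb E\|\mathcal L_r(E_1,\dots,E_r)u\|^2.$$

The divided difference of $z^k$ at $x_0,\dots,x_r$ is $\sum_{k_0+\dots+k_r=k-r}\prod_lx_l^{k_l}$. Hence, in the eigenbasis,
$$(\mathcal L_ru)_{j_0}=\sum_{j_1,\dots,j_r}F[\mu_{j_0},\dots,\mu_{j_r}]\,(E_1)_{j_0j_1}\cdots(E_r)_{j_{r-1}j_r}\,u_{j_r}.$$
This is a linear functional of $E_1\otimes\dots\otimes E_r$, and distinct index paths select distinct tensor entries. By independence and Lemma 5, the covariance operator of this tensor is at most $v^rI$.

Summing over $j_0$ and using the symmetry of divided differences gives $\mathbb E\|\mathcal L_ru\|^2\le v^r\sum_ju_j^2Z_r(\mu_j)$. Finally, $\binom{N_0}r\ge(N_0/r)^r$. ∎

The next lemma is the main step. It uses the following form of the Bernstein–Walsh theorem (Ransford, 1995, Section 6.3). If a function is holomorphic near a compact set with connected complement, then its best uniform approximation error on that set by polynomials decays geometrically in the degree.

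**Lemma 7.** *Let $T\ge2s$ be an integer and let $0<\eta<1$. Put $V=\max\{\nu_s(1/T),sD/T\}$ and $\rho=6TV/s$. For each $S\subseteq\{1,\dots,d\}$ of size $s$, there is a real polynomial $F$ of degree at most $C(T+\log(1/\eta))$, not depending on $U$, such that:*

(i) *$|F(\lambda_j)-1|\le\eta$ for $j\in S$;*

(ii) *$\sum_{j=1}^DF(\mu_j)^2\le CV$;*

(iii) *for every $r\ge1$, with $B_r=(C\rho\max\{1,T/r\})^r$,*
$$\sup_{x\in[1,2]}Z_r(x)\le B_r,\qquad\sum_{j=1}^DZ_r(\mu_j)\le VB_r.$$

*Proof.* Let $J(\zeta)=\frac32+\frac34\cos\zeta$, and define $\theta_j\in[0,\pi]$ by $J(\theta_j)=\lambda_j$. Since $J$ is 1-Lipschitz on the real line, any $s$ intervals of length $1/T$ contain at most $V$ of the $\theta_j$. Note also that $D\le\rho$.

*Step 1: crowded intervals.* Call $[\vartheta-g,\vartheta+g]$ crowded if $\vartheta\in[0,\pi]$, $gT$ is a positive integer, and the interval contains more than $\rho g$ of the $\theta_j$. Repeatedly choose a crowded interval of largest radius among those disjoint from all earlier choices. This yields finitely many disjoint intervals, with centers $\vartheta_l$ and radii $g_l$. Every crowded interval meets a chosen interval of at least its own radius.

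Let $G=\sum_lg_l$. The chosen intervals contain at least $\rho G$ points, and they are covered by $2TG$ intervals of length $1/T$. Hence $\rho G\le(1+2TG/s)V$, which gives
$$G\le\frac{s}{4T}\le\frac18. \tag{10}$$

*Step 2: a trigonometric filter.* Put $a_l=e^{\mathrm i\vartheta_l-g_l}$ and $k_l=50Tg_l$. Consider the real polynomial
$$P(u)=\prod_{j\in S}(u-e^{\mathrm i\theta_j})(u-e^{-\mathrm i\theta_j})\prod_l\big[(u-a_l)(u-\bar a_l)\big]^{k_l}.$$
By (10), its degree is at most $27s$.

Let $q_1,q_2,\dots$ be an orthonormal basis of the real polynomials of degree at most $T$ that are divisible by $P$. The inner product is that of coefficient vectors, and the basis may be empty. Define
$$\psi(\zeta)=\frac1{T+1}\sum_kq_k(e^{\mathrm i\zeta})\,q_k(e^{-\mathrm i\zeta}),\qquad\varphi=1-\psi.$$
These are even real trigonometric polynomials of degree at most $T$. By Bessel's inequality, $0\le\psi\le1$ on the real line. The mean of $\psi$ is the number of basis elements divided by $T+1$. Therefore, on the real line,
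$$0\le\varphi\le1,\qquad\varphi(\theta_j)=1\ \ (j\in S),\qquad\int_{-\pi}^{\pi}\varphi^2\le\int_{-\pi}^\pi\varphi\le Cs/T. \tag{11}$$
For $\sigma\ge0$, the maximum principle and Parseval's identity give
$$|\varphi(\theta+\mathrm i\sigma)|\le e^{T\sigma},\qquad\int_{-\pi}^\pi|\varphi(\theta+\mathrm i\sigma)|^2\,d\theta\le Ce^{2T\sigma}s/T. \tag{12}$$

The complex zeros give a better bound above the crowded intervals:
$$|\varphi(\theta+\mathrm i\sigma)|\le2\qquad\text{if }\sigma=4g_l-|\theta-\vartheta_l|>0\text{ for some }l. \tag{13}$$
To see this, put $\zeta=\theta+\mathrm i\sigma$ and $u=e^{\mathrm i\zeta}$. The function $u^T\psi(\zeta)$ is a polynomial in $u$. It is divisible by $P$ and bounded by $1$ on the unit circle. With $\mathcal B(u)=(u-a_l)/(1-\bar a_lu)$, the maximum principle gives
$$|\psi(\zeta)|\le e^{T\sigma}|\mathcal B(u)|^{k_l}.$$
We have $|1-\bar a_lu|\le|\theta-\vartheta_l|+\sigma+g_l=5g_l$. Since $\sigma,g_l\le1/2$,
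$$1-|\mathcal B(u)|^2=\frac{(1-e^{-2g_l})(1-e^{-2\sigma})}{|1-\bar a_lu|^2}\ge\frac{\sigma}{25g_l}.$$
Thus $|\mathcal B(u)|^{k_l}\le e^{-T\sigma}$, which proves (13).

*Step 3: removing the zero eigenvalues.* Write $\varphi(\zeta)=f(J(\zeta))$, where $f$ is a real polynomial of degree at most $T$. Consider the filled ellipse and the disc
$$\mathcal E=\{J(\theta+\mathrm i\sigma):\theta\in\mathbb R,\ 0\le\sigma\le1\},\qquad\mathcal D=\{|z|\le1/4\}.$$
The ellipse lies in $\{\operatorname{Re}z>1/3\}$, so the two sets are disjoint. The disc lies inside the corresponding ellipse with $\sigma\le2$. Hence $|f|\le e^{2T}$ on $\mathcal D$, by (12).

By Bernstein–Walsh, there is a polynomial $\chi$ of degree at most $C(T+\log(1/\eta))$ with
$$|\chi-1|\le\eta e^{-3T}\text{ on }\mathcal E,\qquad|\chi|\le\eta e^{-3T}\text{ on }\mathcal D.$$
Averaging $\chi(z)$ with $\overline{\chi(\bar z)}$ makes its coefficients real. Set $F=f\chi$. Then (i) holds, and
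$$|F|\le2|f|\text{ on }\mathcal E,\qquad|F|\le e^{-T}\text{ on }\mathcal D. \tag{14}$$

To prove (ii), partition $[0,\pi]$ into $4T$ equal intervals. Let $m_k\le1$ be the supremum of $\varphi^2$ on the $k$th interval. Parseval's identity gives $\|\varphi'\|_{L^2}\le T\|\varphi\|_{L^2}$, so by (11),
$$\sum_km_k\le\frac{4T}{\pi}\int_0^\pi\varphi^2+\int_0^\pi|(\varphi^2)'|\le Cs.$$
The $s$ fullest intervals together contain at most $V$ of the $\theta_j$. Each other interval contains at most $V/s$. Hence $\sum_j\varphi(\theta_j)^2\le CV$. The zero eigenvalues contribute at most $De^{-2T}\le D/T\le V$. This proves (ii).

*Step 4: the contour.* Fix $r\ge1$ and let $\ell=\min\{1,r/T\}$. For $\theta\in[0,\pi]$, define
$$H(\theta)=\max\Big\{\ell,\ \max_l\big(4g_l-|\theta-\vartheta_l|\big)\Big\}.$$
This function is 1-Lipschitz and takes values in $[\ell,1]$. Let $\Gamma$ be the closed curve
$$z=J(\theta+\mathrm iH(|\theta|)),\qquad-\pi\le\theta\le\pi,$$
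with positive orientation. It lies in $\mathcal E$, winds once around $[1,2]$, and satisfies $|dz|\le C\,d\theta$. It is symmetric under conjugation, so the estimates below need only be checked for $\theta\in[0,\pi]$.

Where $H=\ell$, use (12) and $T\ell\le r$. Where $H>\ell$, use (13). By (10), this second set has measure at most $8G\le2s/T$. Together with (14), this gives
$$\sup_\Gamma|F|\le4e^r,\qquad\int_\Gamma|F|^2\,|dz|\le Ce^{2r}s/T. \tag{15}$$

Let $x=J(\theta_x)\in[1,2]$ with $\theta_x\in[0,\pi]$. Then $\theta_x$ is bounded away from $0$ and $\pi$. The identities
$$J(\zeta)-x=-\tfrac32\sin\tfrac{\zeta+\theta_x}2\,\sin\tfrac{\zeta-\theta_x}2,\qquad|\sin(a+\mathrm i\sigma)|^2=\sin^2a+\sinh^2\sigma$$
show that $|z-x|\ge c(|\theta-\theta_x|+H(\theta))$ on $\Gamma$. Also $|z|\ge1/3$ on $\Gamma$. Consequently,
$$\int_\Gamma|z-x|^{-a}\,|dz|\le C^a\ell^{1-a}\qquad\text{for }a\ge4/3,\ \ x\in[1,2]\cup\{0\}. \tag{16}$$

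We next claim that, for $g\ge H(\theta)$, at most $2\rho g$ of the $\theta_j$ lie within distance $g$ of $\theta$. Round $g$ up to a multiple $g'\le2g$ of $1/T$. If $[\theta-g',\theta+g']$ were crowded, it would meet a chosen interval with $g_l\ge g'$. Then $|\theta-\vartheta_l|\le2g_l$, so $H(\theta)\ge2g_l>g$, a contradiction.

Sum this count over the distances $2^kH(\theta)$, $k\ge0$. The zero eigenvalues add at most $CD\le C\rho$. We obtain
$$\sum_{j=1}^D|z-\mu_j|^{-4/3}\le C\rho\,\ell^{-1/3}\qquad(z\in\Gamma). \tag{17}$$

*Step 5: divided differences.* For nodes $x_0,\dots,x_r\in[1,2]\cup\{0\}$, Cauchy's formula gives
$$F[x_0,\dots,x_r]=I_\Gamma+I_\circ,$$
where the two terms are the integrals of $\frac{F(z)}{2\pi\mathrm i\prod_k(z-x_k)}$ over $\Gamma$ and over $|z|=1/4$.

By (14), $|I_\circ|\le4^re^{-T}$. Its square, summed over $r$ nodes, is at most $(16D)^r\le(C\rho)^r$. Summed over all $r+1$ nodes, it is at most $De^{-2T}(16D)^r\le V(C\rho)^r$.

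For the other term, the Cauchy–Schwarz inequality gives
$$|I_\Gamma|^2\le\int_\Gamma\prod_{k=0}^r|z-x_k|^{-2/3}\,|dz|\ \cdot\int_\Gamma|F(z)|^2\prod_{k=0}^r|z-x_k|^{-4/3}\,|dz|.$$
Apply Hölder's inequality and (16) with $a=2(r+1)/3\ge4/3$. The first factor is at most $C^r\ell^{(1-2r)/3}$.

Fix $x_0\in[1,2]$ and sum over the other $r$ nodes. By (15), (16) and (17), the result is at most
$$C^r\ell^{(1-2r)/3}\,(\rho\ell^{-1/3})^r\,\ell^{-1/3}=(C\rho/\ell)^r.$$
Summing instead over all $r+1$ nodes, and using (17) and the integral bound in (15), gives at most
$$C^r\ell^{(1-2r)/3}\,(\rho\ell^{-1/3})^{r+1}\,s/T=6V(C\rho/\ell)^r.$$
Since $1/\ell=\max\{1,T/r\}$, this proves (iii). ∎

**Lemma 8.** *There is a universal $c_0>0$ with the following property. If $T\ge2s$ and $\eta=VT^2/(sp^2N)\le c_0$, then (3) is well defined for all $S$. If $S$ contains the support of $w$, then*
$$\mathbb E\|\hat F_Sb-b\|^2\le C\eta,\qquad\mathbb E\|\hat F_S\|_F^2\le CV.$$

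*Proof.* Since $V\ge sD/T$, we have $\eta\ge T/N\ge1/N$. The degree $L$ of $F_S$ is therefore at most $C(\eta N+\log N)$. As $N\ge1/c_0$, this is at most $N_0$ for small $c_0$.

We have $v\rho T/N_0\le C\eta$, so
$$(rv/N_0)^rB_r\le(C\eta\max\{1,r/T\})^r.$$
The term $r=1$ is at most $C\eta$. For $2\le r\le L$, the base is at most $C\eta(1+\log(1/\eta))\le C\sqrt\eta$. For small $c_0$, it follows that
$$\sum_{r=1}^L(rv/N_0)^rB_r\le C\eta.$$

The vector $b$ lies in the span of the eigenvectors indexed by $S$. Thus $\|F_S(K)b-b\|\le2\eta$ by Lemma 7(i). Lemma 6 with $u=b$ and the first bound in Lemma 7(iii) prove the first claim.

For the second claim, sum Lemma 6 over an eigenbasis. Then use Lemma 7(ii) and the second bound in Lemma 7(iii). ∎

**Lemma 9.** *Suppose batch II has at least $k$ points. For every $S$, the validation step gives*
$$\mathbb E\|\hat b-b\|^2\le18\,\mathbb E\|\hat b_S-b\|^2+\frac{Cs\log(ed/s)}{np}.$$

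*Proof.* Condition on the candidates, which are independent of batch II. If they all coincide, there is nothing to prove. Otherwise let $e=\max_{u\in\mathcal U}|\hat m(u)-u^\top b|$.

The score of $\hat b_S$ is at most $\|\hat b_S-b\|+e$, and the score of $\hat b$ is no larger. Testing in the direction of $\hat b-\hat b_S$ gives $\|\hat b-\hat b_S\|\le2(\|\hat b_S-b\|+e)$. Hence
$$\|\hat b-b\|\le3\|\hat b_S-b\|+2e.$$

By Lemma 5, each block average has variance at most $\sigma^2=Ck/(np)$. A median deviates by more than $t\sigma$ only if at least $k/2$ block averages do. By Chebyshev's inequality, this has probability at most $(2/t)^k$ for $t\ge1$.

Since $|\mathcal U|\le2^k$, we get $\mathbb P(e>t\sigma)\le(4/t)^k\le(4/t)^3$ for $t\ge4$. Therefore $\mathbb Ee^2\le48\sigma^2$. Finally, $k\le Cs\log(ed/s)$. ∎

**Proof of the upper bound in Theorem 1.** If $W\ge c_1pn$, the zero predictor has excess risk at most $4p\le C\min\{p,W/n\}$. Assume from now on that $W<c_1pn$. For small $c_1$, all batches are nonempty and batch II has at least $k$ points.

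We first show that
$$\mathbb E\|\hat b-b\|^2\le\frac{CW}{np}. \tag{18}$$

If $T<2s$, then $sh>1/2$ and $W\ge D/2$. In this case $\hat b=\tilde b$, and (18) follows from Lemma 5.

If $T\ge2s$, then $1/h\le T\le2/h$ and $sh\le1$. Hence $V\le W$ and $\eta\le4V/(np)\le4c_1$, so Lemma 8 applies. Let $S$ contain the support of $w$. Since $\tilde b$ is unbiased and independent of $\hat F_S$,
$$\mathbb E\|\hat b_S-b\|^2\le\mathbb E\|\hat F_Sb-b\|^2+\frac C{np}\,\mathbb E\|\hat F_S\|_F^2\le\frac{CV}{np}.$$
Lemma 9 now gives (18). In particular, $\mathbb E\|\hat b\|^2\le C$ in both cases.

Next condition on $\hat b$ and the test set $\Omega$. The vector $\beta^\circ=\Sigma_\Omega^{-1}\hat b_\Omega$ lies in the ball used in (4). By Lemma 5, the stochastic gradient in (4) has second moment at most
$$G^2=(16+v|\Omega|)\|\hat b_\Omega\|^2.$$
Its conditional mean is $\Sigma_\Omega(\beta_t-\beta^\circ)$, and $\Sigma_\Omega\succeq I$. Thus $e_t=\mathbb E\|\beta_t-\beta^\circ\|^2$ satisfies
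$$e_{t+1}\le\Big(1-\frac2{t+1}\Big)e_t+\frac{G^2}{(t+1)^2}.$$
Induction gives $e_{t+1}\le G^2/(t+1)$. Since $1/p\le D$,
$$\mathbb E_\Omega G^2\le\big(16p+vp(1+pD)\big)\|\hat b\|^2\le CD\|\hat b\|^2.$$

Moreover, $\|\beta^\circ-\beta(\Omega)\|\le\|(\hat b-b)_\Omega\|$ and $\Sigma_\Omega\preceq3I$. The excess risk is therefore at most
$$6p\,\mathbb E\|\hat b-b\|^2+\frac{CD}{N}\le\frac{CW}n+\frac{CD}N.$$
We have $\min\{1,sh\}\ge n/N$, so $D/N\le W/n$. This proves the bound $C\min\{p,W/n\}$.

Finally, (2) gives $D\min\{1,sh\}\le2(D/d)\,\nu_s(h)$. Hence $\min\{p,W/n\}\le3(D/d)\,\Phi$. ∎
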